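\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inprod}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A projection proof of the stopping criterion for the LAROS problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stopping criterion of Doan, Toh and Vavasis for the ``large approximately rank-one submatrix'' (LAROS) problem. The criterion certifies an exact rank-one optimal solution from an approximate one. We replace the Householder construction in the original proof by a single two-sided orthogonal projection. The same argument lowers the constants $5$ and $7.5$ in the criterion to $1$ and shows that the certified solution is unique.
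\end{abstract}

\section{Introduction}
\label{sec:intro}
A basic task in feature extraction is to find a pattern shared by many items of a data set. If the items are stored as the columns of a matrix $A\in\R^{m\times n}$, such a pattern appears as a large submatrix whose rank is nearly one. To locate it, Doan and Vavasis \cite{DV} introduced the convex problem
\begin{equation}
\label{eq:laros}
\begin{array}{rl}
\min & \norm{X}_\theta:=\norm{X}_*+\theta\norm{X}_1\\
\mathrm{s.t.} & \inprod{A}{X}=1,
\end{array}
\end{equation}
with a parameter $\theta>0$. The nuclear norm $\norm{X}_*$ favors low rank, and the entrywise $\ell_1$-norm $\norm{X}_1$ favors small support. The feature is read from the support of the optimal solution, so an iterative method can stop as soon as that support is known. Doan, Toh and Vavasis \cite{DTV} developed proximal point algorithms for \eqref{eq:laros}, together with a test for this purpose. The correctness of the test \cite[Proposition 1]{DTV} is their main theoretical result, and it is the result we prove here. Statement numbers and comparisons refer to the arXiv versions of \cite{DTV,DV}.

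The proof in \cite{DTV}, which is the only one we know, converts approximate dual multipliers into exact ones. It normalizes the approximate singular vectors and rotates each onto its exact counterpart by a product of two Householder reflections. It then estimates the reflection vectors, the distance of each rotation from the identity, and the resulting change in the multipliers. We instead project out the exact singular vectors. A projection cannot increase the spectral norm, so there is no need to estimate how far the spectral multiplier moves. The projection also respects the block structure of the problem, and it changes each off-diagonal block by one explicit rank-one term.

The tools are standard. The two-sided projection comes from the form of the subdifferential of the nuclear norm (see Watson \cite{Watson}) and is familiar from the work of Cand\`es and Recht \cite{CR} on matrix completion. In low-rank recovery, Gross \cite{Gross} worked with approximate dual certificates, and Fuchs et al.\ \cite{Fuchs} modified his construction to obtain exact ones. Low-rank corrections that make approximate eigenvectors exact are classical; see Kahan, Parlett and Jiang \cite{KPJ}. From \cite{DTV} we keep the way the error in the scalar multiplier is divided between the diagonal and off-diagonal blocks. No result from these papers is assumed below.

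We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ for the spectral norm, and $\norm{\cdot}_\infty$ for the largest absolute value of an entry. The matrix of all ones is $E$, and $\Diag(\cdot,\cdot)$ is a block diagonal matrix. Recall that passing to a submatrix does not increase the spectral norm, and that $\norm{\Diag(C,D)}_2=\max\{\norm{C}_2,\norm{D}_2\}$.

\section{Certificates for Rank-One Optimal Solutions}
\label{sec:main}
After permuting rows and columns, we may take the candidate support to be the leading $M\times N$ block. Every $m\times n$ matrix is partitioned into four blocks accordingly, and conditions on empty blocks are omitted. Vectors $u_1,x_1\in\R^M$ and $v_1,y_1\in\R^N$ are extended by zeros to vectors $u,x\in\R^m$ and $v,y\in\R^n$.

As in \cite[Section 5]{DTV}, the candidate solution is a multiple of $xy^T$, where $x_1$ and $y_1$ are nonnegative unit vectors. The following sufficient condition for optimality is essentially that of Doan and Vavasis \cite[Proposition 5]{DV}. The corresponding conditions are quoted in \cite{DTV}; we include a proof for completeness.

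\begin{lemma}
\label{lem:opt}
Let $x_1,y_1$ be nonnegative unit vectors. Suppose that $\mu A=xy^T+R+Z$ for some $\mu\in\R$, where
\[
R^Tx=0,\quad Ry=0,\quad \norm{R}_2<1,\quad Z_{11}=\theta E,\quad \norm{Z}_\infty\le\theta.
\]
Then $x^TAy\neq0$, and $X^*=xy^T/(x^TAy)$ is the unique optimal solution of \eqref{eq:laros}.
\end{lemma}

\begin{proof}
Since $x,y\ge0$, we have $\mu\,x^TAy=1+\theta\norm{xy^T}_1=\norm{xy^T}_\theta$. Thus $X^*$ is well defined and feasible, and $\norm{X^*}_\theta=|\mu|$.

Let $Y=xy^T+R$. This matrix maps $y$ to $x$, and it maps $y^\perp$ into $x^\perp$ with norm less than $1$. Hence $|a^TYb|\le1$ for unit vectors $a,b$, with equality only if $b=\pm y$ and $a=\pm x$. If $X$ is feasible and has the singular value decomposition $\sum_i\sigma_ia_ib_i^T$ with $\sigma_i>0$, then
\[
|\mu|=|\inprod{Y+Z}{X}|\le\sum_i\sigma_i|a_i^TYb_i|+\theta\norm{X}_1\le\norm{X}_\theta.
\]
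Equality forces $X$ to be a multiple of $xy^T$, and the only feasible multiple is $X^*$.
\end{proof}

The leading block of the decomposition in Lemma \ref{lem:opt} requires $(\mu,x_1,y_1)$ to solve the system
\begin{equation}
\label{eq:system}
(\mu A_{11}-\theta E)y_1=x_1,\qquad (\mu A_{11}-\theta E)^Tx_1=y_1,\qquad \norm{x_1}=1.
\end{equation}
Every solution also has $\norm{y_1}^2=x_1^T(\mu A_{11}-\theta E)y_1=1$. In a computation we know only an \emph{$\eps$-solution}, that is, a triple $(\lambda,u_1,v_1)$ such that
\begin{equation}
\label{eq:close}
|\lambda-\mu|\le\eps,\qquad \norm{u_1-x_1}\le\eps,\qquad \norm{v_1-y_1}\le\eps
\end{equation}
for some solution $(\mu,x_1,y_1)$ of \eqref{eq:system}. The stopping criterion says that it is enough to find multipliers for the $\eps$-solution, provided that their norm bounds hold with a margin.

\begin{proposition}
\label{prop:main}
Let $(\mu,x_1,y_1)$ solve \eqref{eq:system} with $x_1,y_1\ge0$, and let $(\lambda,u_1,v_1)$ satisfy \eqref{eq:close} with $0<\eps<1$. Suppose that $W,V\in\R^{m\times n}$ satisfy
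\begin{enumerate}
\item[(i)] $W_{11}=\lambda A_{11}-\theta V_{11}-u_1v_1^T$ and $V_{11}=E$;
\item[(ii)] $W_{12}=\lambda A_{12}-\theta V_{12}$, $W_{12}^Tu_1=0$, and $\norm{V_{12}}_\infty\le1-\theta^{-1}(\norm{A_{12}}_\infty+1)\eps$;
\item[(iii)] $W_{21}=\lambda A_{21}-\theta V_{21}$, $W_{21}v_1=0$, and $\norm{V_{21}}_\infty\le1-\theta^{-1}(\norm{A_{21}}_\infty+1)\eps$;
\item[(iv)] $W_{22}=\lambda A_{22}-\theta V_{22}$ and $\norm{V_{22}}_\infty\le1$;
\item[(v)] $\norm{W}_2\le1-(\norm{A}_2+1)\eps$.
\end{enumerate}
Then the unique optimal solution of \eqref{eq:laros} is
\[
X^*=\frac{1}{x_1^TA_{11}y_1}\begin{pmatrix}x_1y_1^T&0\\0&0\end{pmatrix}.
\]
\end{proposition}

\begin{remark}
This contains \cite[Proposition 1]{DTV}, where the exact solution is written $(\lambda^*,u_1^*,v_1^*)$. That statement assumes $\eps<1/2$, has the constant $5$ in (ii) and (iii) and $7.5$ in (v), and bounds the Euclidean distance between the two triples by $\eps$. Each of these hypotheses implies ours. Nonnegativity of the exact vectors is part of the form of the solution fixed at the start of \cite[Section 5]{DTV}, although it is not repeated in the proposition there. Section \ref{sec:example} shows that neither version holds without it.
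\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $P_1=I-x_1x_1^T$ and $Q_1=I-y_1y_1^T$, so that $P=\Diag(P_1,I)$ and $Q=\Diag(Q_1,I)$ are the orthogonal projections onto $x^\perp$ and $y^\perp$. Put $\delta=\mu-\lambda$ and
\begin{equation}
\label{eq:B}
B:=uv^T+W+\delta\Diag(A_{11},A_{22})
=\begin{pmatrix}\mu A_{11}-\theta E&W_{12}\\ W_{21}&\mu A_{22}-\theta V_{22}\end{pmatrix},
\end{equation}
where the second form follows from (i) and (iv). We apply Lemma \ref{lem:opt} with
\[
R:=PBQ,\qquad Z:=\mu A-xy^T-R.
\]

By construction, $R^Tx=0$ and $Ry=0$. We have $\norm{Pu}=\norm{P(u-x)}\le\eps$, and likewise $\norm{Qv}\le\eps$. The first form of $B$ and (v) therefore give
\[
\norm{R}_2\le\eps^2+\norm{W}_2+\eps\norm{A}_2\le1-\eps+\eps^2<1.
\]

Next, \eqref{eq:system} says that $B_{11}y_1=x_1$ and $B_{11}^Tx_1=y_1$, so $P_1B_{11}Q_1=B_{11}-x_1y_1^T$. The second form of $B$ then gives
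\[
Z=\begin{pmatrix}\theta E&\mu A_{12}-P_1W_{12}\\ \mu A_{21}-W_{21}Q_1&\theta V_{22}\end{pmatrix}.
\]
By the equations in (ii) and (iii),
\begin{align*}
Z_{12}&=\theta V_{12}+\delta A_{12}+x_1(x_1-u_1)^TW_{12},\\
Z_{21}&=\theta V_{21}+\delta A_{21}+W_{21}(y_1-v_1)y_1^T.
\end{align*}
In each line the last term has spectral norm at most $\eps\norm{W}_2\le\eps$, so its entries are at most $\eps$ in absolute value. Since $|\delta|\le\eps$, the inequalities in (ii)--(iv) give $\norm{Z}_\infty\le\theta$. All the hypotheses of Lemma \ref{lem:opt} hold.
\end{proof}

The matrices $R$ and $Z$ never have to be computed, since conditions (i)--(v) involve only the $\eps$-solution. The sign hypothesis can also be checked from it. If every entry of $u_1$ and $v_1$ exceeds $\eps$, then $x_1,y_1>0$ by \eqref{eq:close}. In that case Proposition \ref{prop:main} certifies that the support of the optimal solution is exactly the leading $M\times N$ block.

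\section{An Example}
\label{sec:example}
This example shows that the hypothesis $x_1,y_1\ge0$ can be neither dropped nor replaced by $u_1,v_1\ge0$, even for a positive matrix $A$ and with the constants of \cite{DTV}. Take $m=n=M=N=2$, $\theta=1$ and $0<t\le1/22$, and let
\[
x=(\cos t,-\sin t)^T,\qquad u=(1,0)^T,\qquad A=E+xx^T.
\]
Then $(1,x,x)$ solves \eqref{eq:system}, and its Euclidean distance from $(1,u,u)$ is less than $\eps:=2t$. Condition (i) holds with $V=E$ and $W=xx^T-uu^T$, and (ii)--(iv) are vacuous. Since $\norm{W}_2=\sin t$ and $\norm{A}_2\le3$, we have
\[
\norm{W}_2+(\norm{A}_2+7.5)\eps\le22t\le1,
\]
so (v) holds even with the constant $7.5$. However, the feasible multiple of $xx^T$ is not optimal, because
\[
\left\|\frac{xx^T}{x^TAx}\right\|_\theta=\frac{2+\sin2t}{2-\sin2t}
>\frac{2}{2-\sin^2t}=\left\|\frac{uu^T}{u^TAu}\right\|_\theta.
\]

\end{document}
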